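# Server Memory and Convergence Rate of Federated Multi-Task Learning with Laplacian Regularization: A Rank-Width Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** FedU solves Laplacian-regularized federated multi-task learning (FMTL) with a server that stores one model for each of $N$ clients. Its stated rate for strongly convex losses is $\widetilde O(1/T)$. We determine how far the memory and the rate can be improved together. On every weighted task graph, the answer is governed by the rank-width $\mathrm{rw}$ of the weight matrix. With $O(\mathrm{rw}\log N)$ stored models, accuracy $\varepsilon$ is reached in $\mathrm{polylog}(1/\varepsilon)$ rounds. With at most $c\cdot\mathrm{rw}$ stored models and clients per round, every randomized algorithm needs $\varepsilon^{-\Omega(1)}$ rounds, even with exact gradients. On expanders of large constant degree we also find the exponent: from polylogarithmic memory up to $cN$ models, the best rate for the objective gap is essentially $1/T$. With $O(N)$ models, convergence is linear.

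**Index Terms:** Federated multi-task learning, Laplacian regularization, memory lower bounds, rank-width.

## I. Introduction

In cross-device federated learning (FL), clients participate rarely and often keep no state between rounds. Whatever the training process remembers must then be held by the server. For FedAvg [2] and pFedMe [3], this is a single global model.

FMTL [4] instead learns one model per client. Dinh et al. [1] couple these models through the Laplacian of a task graph, and observe that pFedMe corresponds to a star. Their algorithm FedU handles any graph, but stores all $N$ models at the server. They identify this storage as an obstacle in large networks and propose dFedU, which moves the models to the clients. The total memory remains $N$ models.

This leaves two questions. Which graphs can, like the star, be trained with little memory? And what rate is possible on the others? We give the following answers.

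- For every weighted graph, we locate the memory threshold between polynomially and polylogarithmically many rounds in $1/\varepsilon$. It equals the rank-width up to a factor $O(\log N)$. The bounds match up to constants on grids and bounded-degree expanders.
- On expanders of large constant degree, an algorithm storing at most $cN$ models needs $N\varepsilon^{-2+\xi}$ client contacts to reach distance $\varepsilon$. We show that $N\varepsilon^{-2-\xi}$ contacts suffice with polylogarithmic memory. Here $\xi>0$ is arbitrarily small.
- The lower bounds count bits and make no linear-span assumption. They allow adaptive client selection, exponentially many local steps in the model dimension, and any fixed condition number above one.

## II. Related Work

**Federated Multi-Task Learning.** Wang et al. [5] give accelerated methods for graph-regularized learning. Hanzely et al. [6] determine the communication complexity for the mean-deviation penalty, and Sadiev et al. [7] treat Laplacian penalties on worst-case networks. These works do not restrict memory, and the lower bounds in [6], [7] are logarithmic in $1/\varepsilon$.

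**Memory-Constrained Optimization.** Woodworth and Srebro [8] asked how memory affects oracle complexity. Tradeoffs for Lipschitz convex functions were proved in [9] and strengthened in several works, including [10]. The closest result to ours is Blanchard's [11], which gives nearly $\varepsilon^{-2}$ queries for feasibility problems through a recursive multiscale argument; see also [12]. Those problems are nonsmooth, and the thresholds lie above the memory needed for one iterate. Our objective is smooth and strongly convex, and the threshold can be far below the size of an iterate. We know of no earlier lower bound in this regime that depends on the coupling graph.

**Width Parameters and Pebbling.** Rank-width and Lemma 2 are due to Oum and Seymour [13]. Lemma 3 is an analogue of Tutte's linking theorem [14], and Algorithm 1 is a form of nested dissection [15]. Exponential recomputation under limited space is classical in pebble games [16]. Lemma 6 adapts the replay-with-hints method of Dwork, Naor and Wee [17]. The pebbling bounds do not apply directly here, because our memory budget is large enough to store a constant fraction of the layers in full. Lemma 7 deals with this.

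## III. Federated Multi-Task Learning: Limited Memory

### A. The Formulation of the Problem

Let $\mathcal N=\{1,\dots,N\}$ with $N\ge2$. Let $A=(a_{k\ell})$ be symmetric and nonnegative with zero diagonal, let $D$ be its degree matrix, and put $L=D-A$. For $\eta>0$ and $W=(w_1,\dots,w_N)\in\mathbb R^{dN}$, the problem is

$$\min_W\ J(W)=\sum_k F_k(w_k)+\frac\eta2\,W^T(L\otimes I_d)W .$$

This is the objective of [1], with $\eta$ rescaled. Its minimizer is $W^*$. Matrices act blockwise on vectors of models, and logarithms are to base 2.

**Assumption 1 (Curvature).** Each $F_k$ is $\alpha$-strongly convex and $\beta$-smooth, where $0<\alpha<\beta$.

**Assumption 2 (Scale).** $\|w_k^*\|\le1$ for every $k$.

An algorithm runs for $T$ rounds. In each round it contacts at most $S\le N$ clients of its choice and makes at most $R\ge1$ queries to each. A query at $w$ returns $F_k(w)$ and $\nabla F_k(w)$ exactly. The algorithm may also hand one model to each contacted client, as write-only output.

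Computation and adaptivity within a round are unrestricted, but only $m$ bits survive to the next round. Any state kept by clients counts toward $m$. The graph, the parameters, the round index and a random seed are free. We call $d\log(1/\varepsilon)$ bits **one model** of memory.

The algorithm is **$\varepsilon$-accurate** if, on every instance and with probability at least $1/2$, every client is handed a model and the last models $\widehat w_k$ satisfy

$$\frac1N\sum_k\|\widehat w_k-w_k^*\|^2\le\varepsilon^2 .$$

**Remark 1.** The uniform client sampling of [1] is a special case, in which the seed selects the clients. Some bound on $S$ is necessary in our lower bounds, since a round has unlimited scratch space. A server that processes a larger cohort one client at a time within its $m$ bits is covered by the case $S=1$.

### B. The Rank-Width of a Task Graph

Write $A[X,Y]$ for the submatrix with rows $X$ and columns $Y$. The cut-rank of $U\subseteq\mathcal N$ is

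$$f(U)=\operatorname{rank}_{\mathbb R}A[U,\mathcal N\setminus U].$$

A *splitting tree* is a rooted binary tree of sets. Its root is $\mathcal N$, its leaves are singletons, and every internal set $U$ is the disjoint union of its children $U_1,U_2$.

The **rank-width** $\mathrm{rw}$ is the minimum, over splitting trees, of the largest cut-rank of a set in the tree. The **load** $\nu$ of a tree is the largest sum of $\operatorname{rank}A[U_1,U_2]$ along a path from the root to a leaf.

## IV. Federated Multi-Task Learning: Algorithms

Both algorithms are deterministic and need only $S=R=1$.

### A. Nested Solver for Any Graph

For $U\subseteq\mathcal N$ and $v=(v_k)_{k\in U}$, let $W(U,v)$ be the unique solution of

$$\nabla F_k(w_k)+\eta D_{kk}w_k-\eta\sum_{\ell\in U}a_{k\ell}w_\ell=v_k,\qquad k\in U. \tag{1}$$

Thus $W^*=W(\mathcal N,0)$. Fix a splitting tree. For an internal set $U$, let $E$ be $\eta A[U,U]$ with the blocks $[U_1,U_1]$ and $[U_2,U_2]$ set to zero. Factor $E=E'E''$ with inner dimension $2\operatorname{rank}A[U_1,U_2]$. Put

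$$q=\max_k\frac{\eta D_{kk}}{\alpha+\eta D_{kk}}<1.$$

> **Algorithm 1:** $\mathrm{Solve}(U,v,\varepsilon')$
>
> 1. If $U=\{k\}$, solve (1) to accuracy $\varepsilon'$ by gradient descent, emit $(k,w_k)$, and return.
> 2. Set $y=0$. Repeat $O(\log(1/\varepsilon'))$ times:
>    - Set $z=0$.
>    - For $i=1,2$, call $\mathrm{Solve}\big(U_i,(v+E'y)|_{U_i},(1-q)\varepsilon'/4\big)$. For each emitted pair $(k,w_k)$, add $E''_{\cdot k}\otimes w_k$ to $z$ and round. In the last repetition, also emit the pair.
>    - Set $y=z$.

The server runs $\mathrm{Solve}(\mathcal N,0,\varepsilon)$ and hands each model emitted by this call to its client. The argument $v$ is never stored, because it is a fixed linear function of the callers' variables $y$.

### B. Recomputation on Expanders

A **$\Delta$-expander** is a simple $\Delta$-regular graph with edge weights $1/\Delta$ such that

$$A_0=A-\mathbf 1\mathbf 1^T/N\quad\text{satisfies}\quad\|A_0\|\le\zeta:=3/\sqrt\Delta.$$

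For fixed $\Delta\ge3$, random regular graphs have this property with probability tending to one [18]. Define

$$\Phi_k(v)=\arg\min_w\ F_k(w)+\tfrac\eta2\|w-v\|^2 .$$

> **Algorithm 2:** Set $\mu=0$. Repeat $O(\log(1/\varepsilon))$ times:
>
> 1. Define $W^0=0$ and $w_k^{i+1}\approx\Phi_k(\mu-\mu_i+(AW^i)_k)$ for $i<H$, where $\mu_i$ is the mean of the models in $W^i$.
> 2. Compute and store $\mu_1,\dots,\mu_H$ in order. Whenever some $w_k^i$ is needed, recompute it by depth-first recursion.
> 3. In the last repetition, hand $w_k^H$ to each client $k$. Otherwise set $\mu=\mu_H$.

The depth $H$ and the tolerances are fixed in Appendix E.

## V. Federated Multi-Task Learning: Convergence Rate

**Theorem 1 (Threshold on every graph).** There is an absolute constant $c>0$ with the following property. For every $A,\alpha,\beta,\eta$ there exist $C,\gamma,\varepsilon_0>0$ such that, for all $\varepsilon\le\varepsilon_0$:

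(a) If $d\ge3\log(NR/\varepsilon)$ and $S\le c\cdot\mathrm{rw}$, every $\varepsilon$-accurate algorithm with at most $c\cdot\mathrm{rw}$ models of memory has $T\ge\varepsilon^{-\gamma}$.

(b) On a splitting tree of depth $H$ and load $\nu$, Algorithm 1 is $\varepsilon$-accurate with $4\nu+2$ models and $T\le C\log^{H+1}(1/\varepsilon)$. Some tree has $H\le2\log N$ and $\nu\le2\,\mathrm{rw}\log N$.

*Proof.* The proof is in Appendix D. ∎

The constants $C,\gamma,\varepsilon_0$ above depend on the graph. In the next theorem, all constants are independent of $N$.

**Theorem 2 (Optimal rate on expanders).** Fix $\alpha,\beta,\eta$ and $\xi\in(0,1)$. For every sufficiently large $\Delta$ there exist $c,C,\varepsilon_0>0$ such that, for every $\Delta$-expander with $N\ge100\Delta$ and all $\varepsilon\le\varepsilon_0$:

(a) If $d\ge3\log(NR/\varepsilon)$ and $S\le cN$, every $\varepsilon$-accurate algorithm with at most $cN$ models has $TS\ge N\varepsilon^{-2+\xi}$.

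(b) Algorithm 2 is $\varepsilon$-accurate with $m\le Cd\log^2(N/\varepsilon)$ and $TS\le N\varepsilon^{-2-\xi}$.

(c) Gradient descent is $\varepsilon$-accurate with $CN$ models and $TS\le CN\log(1/\varepsilon)$.

*Proof.* The proof is in Appendix E. Part (c) is standard and is included for comparison. ∎

On these graphs, $J(W)-J(W^*)$ lies between $\frac\alpha2\|W-W^*\|^2$ and $\frac{\beta+2\eta}2\|W-W^*\|^2$. Hence, for memory between the budgets in (b) and (a), the best objective gap per client is

$$\big(N/(TS)\big)^{1\pm O(\xi)} .$$

The strongly convex bound stated in [1] contains a $1/T$ term even when gradients are exact. With memory of the same order as FedU's, that term can be removed. With a small constant fraction of that memory, no algorithm improves its exponent on all graphs.

The lower bounds come from losses with nested perturbations at $h=\Theta(\log(1/\varepsilon))$ scales. A client reveals its next random vector only when queried near its current partial solution, and that partial solution depends on the other clients' vectors. At each scale, the algorithm must either store this information or recompute it. Storage costs add across scales, while recomputation costs multiply.

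## VI. Examples

The table gives the number of models needed to reach $\mathrm{polylog}(1/\varepsilon)$ rounds, with $S=1$ and $d\ge3\log(NR/\varepsilon)$.

| Task graph | Memory threshold |
|---|---|
| Star | $O(1)$ |
| Any tree | $O(\log N)$ |
| Square grid, any positive weights | $\Theta(\sqrt N)$ |
| Bounded-degree expander, any positive weights | $\Theta(N)$ |

For the upper bounds, splitting off the center of a star gives $\nu=1$, and trees have $\mathrm{rw}=1$. Alternating bisection of a grid gives $\nu=O(\sqrt N)$. Every splitting tree has $\nu\le N$.

For the lower bounds, every splitting tree contains a set of size between $N/3$ and $2N/3$. Its cut has $\Omega(\sqrt N)$ edges in a grid and $\Omega(N)$ edges in an expander. Since degrees are bounded, a constant fraction of these edges form an induced matching in the bipartite cut graph. This gives a nonsingular diagonal submatrix of that size.

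## VII. Conclusion

A single global model suffices for star-shaped FL because every cut of a star has rank at most one. In general, fast convergence needs memory proportional to the rank-width of the task graph, and on expanders FedU's storage is necessary up to a constant factor. We have not closed the factor $\log N$ in Theorem 1 for general graphs, and we have not optimized the constants.

## References

[1] C. T. Dinh, T. T. Vu, N. H. Tran, M. N. Dao, H. Zhang, "A new look and convergence rate of federated multi-task learning with Laplacian regularization," arXiv:2102.07148.

[2] B. McMahan et al., "Communication-efficient learning of deep networks from decentralized data," AISTATS, 2017.

[3] C. T. Dinh, N. H. Tran, T. D. Nguyen, "Personalized federated learning with Moreau envelopes," NeurIPS, 2020.

[4] V. Smith, C.-K. Chiang, M. Sanjabi, A. Talwalkar, "Federated multi-task learning," NeurIPS, 2017.

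[5] W. Wang, J. Wang, M. Kolar, N. Srebro, "Distributed stochastic multi-task learning with graph regularization," arXiv:1802.03830.

[6] F. Hanzely, S. Hanzely, S. Horváth, P. Richtárik, "Lower bounds and optimal algorithms for personalized federated learning," NeurIPS, 2020.

[7] A. Sadiev et al., "Decentralized personalized federated learning: Lower bounds and optimal algorithm for all personalization modes," arXiv:2107.07190.

[8] B. Woodworth, N. Srebro, "Open problem: The oracle complexity of convex optimization with limited memory," arXiv:1907.00762.

[9] A. Marsden, V. Sharan, A. Sidford, G. Valiant, "Efficient convex optimization requires superlinear memory," arXiv:2203.15260.

[10] M. Menart, A. Nikolov, O. Shamir, "Stronger memory-query tradeoffs for convex optimization: The limitations of subquadratic memory," arXiv:2607.24827.

[11] M. Blanchard, "Gradient descent is Pareto-optimal in the oracle complexity and memory tradeoff for feasibility problems," arXiv:2404.06720.

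[12] J. Yu, M. Blanchard, "Exponential memory/query-complexity tradeoffs in high-accuracy feasibility problems," arXiv:2611.29320.

[13] S. Oum, P. Seymour, "Approximating clique-width and branch-width," J. Combin. Theory Ser. B, 2006.

[14] W. T. Tutte, "Menger's theorem for matroids," J. Res. Nat. Bur. Standards, 1965.

[15] A. George, "Nested dissection of a regular finite element mesh," SIAM J. Numer. Anal., 1973.

[16] T. Lengauer, R. E. Tarjan, "Asymptotically tight bounds on time-space trade-offs in a pebble game," J. ACM, 1982.

[17] C. Dwork, M. Naor, H. Wee, "Pebbling and proofs of work," CRYPTO, 2005.

[18] J. Friedman, "A proof of Alon's second eigenvalue conjecture and related problems," Mem. Amer. Math. Soc., 2008.

## Appendix

### A. Technicalities

**Lemma 1 (Volume bounds).**

(a) At most $\big(\sqrt{2\pi e}\,(x+\frac12)\big)^d$ points of $\mathbb Z^d$ have norm at most $x\sqrt d$.

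(b) A Gaussian vector in $\mathbb R^p$ with covariance at least $\sigma^2I$ lies in a given ball of radius $\varrho$ with probability at most $\big(\sqrt e\,\varrho/(\sigma\sqrt p)\big)^p$.

*Proof.* The unit ball of $\mathbb R^p$ has volume at most $(2\pi e/p)^{p/2}$. For (a), place a unit cube around each point. For (b), the density is at most $(2\pi\sigma^2)^{-p/2}$. ∎

By (a), a vector of norm $O(1)$ can be stored to accuracy $\varepsilon'$ in $d(\log(1/\varepsilon')+O(1))$ bits.

Given numbers $\alpha_k$ in the middle third of $[\alpha,\beta]$, put

$$M=\operatorname{diag}(\alpha_k)+\eta L,\qquad K=M^{-1}.$$

The matrix $M$ is positive definite with nonpositive off-diagonal entries, so $K$ is entrywise nonnegative. Since $M\mathbf 1\ge\alpha\mathbf 1$, the row sums of $K$ are at most $1/\alpha$.

Call $Z\subseteq\mathcal N$ **$(n,n',\theta)$-mixing** if $K[X,Z\setminus X']$ has at least $n/100$ singular values of size at least $\theta$ whenever

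$$X\subseteq X'\subseteq Z,\qquad |X|=n,\qquad |X'|\le n'.$$

**Lemma 2 (Well-linked set [13]).** If $\mathrm{rw}\ge2$, some set $Z$ of size $\mathrm{rw}-1$ satisfies $f(U)\ge\min\{|Z\cap U|,|Z\setminus U|\}$ for all $U$.

*Proof.* We use the standard facts that $f$ is symmetric and submodular. Put $p=\mathrm{rw}-1$ and suppose there is no such $Z$. We show that any $X$ with $|X|\ge2$ and $f(X)\le p$ splits into two nonempty sets of cut-rank at most $p$. Starting from $\mathcal N$, this gives the contradiction $\mathrm{rw}\le p$.

If $f(X)<p$, split off one vertex. If $f(X)=p$, let $Z$ index $p$ independent columns of $A[X,\mathcal N\setminus X]$, and let $U$ violate the inequality for $Z$. Then

$$f(X\cup U)\ge|Z\setminus U|>f(U),$$

so submodularity gives $f(X\cap U)<p$. Applying this to the complement of $U$ gives $f(X\setminus U)<p$. Neither set equals $X$, so both are nonempty. ∎

**Lemma 3 (Mixing on every graph).** If $n\ge1$ and $17n\le\mathrm{rw}-1$, there are $(\alpha_k)$ and $\theta>0$ for which the set $Z$ of Lemma 2 is $(n,16n,\theta)$-mixing.

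*Proof.* Fix disjoint $X,Y\subseteq Z$ of size $n$. Eliminate the vertices outside $X\cup Y$ from $M$ one at a time by Schur complements, choosing $\alpha_v$ when $v$ is eliminated. We maintain the invariant that every cut separating $X$ from $Y$ has an off-diagonal block of rank at least $n$. Lemma 2 gives this initially.

Eliminating $v$ changes the block $P$ of a cut of the other vertices into $P-xy^T/p$. The pivot $p>0$ is $\alpha_v$ plus a number fixed by earlier choices. Placing $v$ on either side of the cut shows that

$$\operatorname{rank}\begin{bmatrix}P&x\end{bmatrix}\ge n,\qquad \operatorname{rank}\begin{bmatrix}P\\y^T\end{bmatrix}\ge n .$$

If $\operatorname{rank}P\ge n$, the new block has rank at least $n$ for all but finitely many $\alpha_v$. Otherwise $\operatorname{rank}P=n-1$, the vector $x$ is outside the column space of $P$, and $y^T$ is outside its row space. The new block then has rank $n$. There are finitely many cuts, so some $\alpha_v$ preserves the invariant.

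The final Schur complement is the inverse of $K[X\cup Y,X\cup Y]$, and its $[X,Y]$ block is nonsingular. By the block inverse formula, so is $K[X,Y]$. Thus $\det K[X,Y]$ is a nonzero rational function of $(\alpha_k)$.

A generic choice of $(\alpha_k)$ makes all these finitely many determinants nonzero. Let $\theta$ be the least singular value of any of these blocks. Each $Z\setminus X'$ with $|X'|\le16n$ contains a set $Y$ of size $n$, and adding columns does not decrease singular values. ∎

**Lemma 4 (Mixing on expanders).** Take a $\Delta$-expander with $\Delta\ge72^2$ and $N\ge100\Delta$. Set

$$\alpha_k=\bar\alpha=\frac{\alpha+\beta}2,\qquad \bar q=\frac{\eta}{\bar\alpha+\eta},\qquad n=\lfloor N/\Delta\rfloor,\qquad \theta=\frac{\bar q}{4(\bar\alpha+\eta)\sqrt\Delta}.$$

Then $\mathcal N$ is $(n,n\Delta/100,\theta)$-mixing.

*Proof.* Let $Y=\mathcal N\setminus X'$. We have

$$\mathbf 1_X^TA\mathbf 1_{X'}\le n|X'|/N+\zeta\sqrt{n|X'|}\le0.31n .$$

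So at least $0.69n\Delta$ edges join $X$ to $Y$. Each gives an entry of $A_0$ of size at least $0.9/\Delta$, and hence $\|A_0[X,Y]\|_F^2\ge n/(2\Delta)$.

This block has at most $n$ singular values, each at most $3/\sqrt\Delta$. Those below $1/(2\sqrt\Delta)$ contribute at most $n/(4\Delta)$ to the squared norm. Therefore at least $n/36$ of them are at least $1/(2\sqrt\Delta)$.

Since $L=I-A$, the Neumann series gives

$$(\bar\alpha+\eta)K=I+\frac{\bar q}{1-\bar q}\frac{\mathbf 1\mathbf 1^T}N+\bar qA_0+\sum_{i\ge2}\bar q^iA_0^i .$$

The identity vanishes on $[X,Y]$, and the second term has rank one. The last term has norm at most $2\bar q\zeta^2\le\bar q/(4\sqrt\Delta)$. By Weyl's inequalities, at least $n/36-1\ge n/100$ singular values of $K[X,Y]$ are at least $\theta$. ∎

### B. The Hard Instance

Fix a $C^2$ function $\chi$ equal to 1 on $[0,3]$ and to 0 on $[4,\infty)$. Put $\psi_u(x)=\chi(\|x\|)\langle u,x\rangle$. For $\|u\|\le1$, the Hessian of $\psi_u$ vanishes unless $3\le\|x\|\le4$, and its norm is at most

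$$C_0=3\|\chi'\|_\infty+4\|\chi''\|_\infty.$$

Fix $(\alpha_k)$, a set $Z$, an integer $h\ge1$ and a number $B\ge4$. Let

$$\lambda=\min\Big\{\frac\alpha2,\frac{\beta-\alpha}{3C_0}\Big\},\qquad r_j=B^{-j}.$$

Write $[w]_j$ for the rounding of $w$ to the lattice $(r_j/\sqrt d)\mathbb Z^d$, so that $\|[w]_j-w\|\le r_j/2$.

For $k\in Z$ and $0\le j\le h$, draw independent *labels* $u_k^j$ from the centered Gaussian with covariance $I_d/(4d)$. Set $u_k^j=0$ for $k\notin Z$. Define partial solutions and centers by

$$x^{-1}=0,\qquad x^j=x^{j-1}+\lambda r_jKu^j,\qquad c_k^j=[x_k^{j-1}]_j .$$

The losses are

$$F_k(w)=\frac{\alpha_k}2\|w\|^2-\lambda\sum_{j=0}^hr_j^2\,\psi_{u_k^j}\Big(\frac{w-c_k^j}{r_j}\Big). \tag{2}$$

Let $\mathcal E$ be the event that all labels have norm at most 1. Since $\Pr(\chi_d^2>4d)\le(4e^{-3})^{d/2}\le2^{-d}$,

$$\Pr(\mathcal E)\ge1-N(h+1)2^{-d}. \tag{3}$$

**Lemma 5 (Validity).** On $\mathcal E$, Assumptions 1 and 2 hold and $W^*=x^h$. For each $k$, the open balls of radius $4r_j$ about $c_k^j$ are nested. The innermost one contains every point within $r_h$ of $w_k^*$.

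*Proof.* The row sums of $K$ give $\|x_k^j-x_k^{j-1}\|\le r_j/2$. Hence

$$\|c_k^{j+1}-c_k^j\|+4r_{j+1}\le r_j+4.5r_{j+1}<3r_j .$$

So the balls are nested, and the Hessians of the perturbations in (2) have disjoint supports. It follows that $\|\nabla^2F_k-\alpha_kI\|\le\lambda C_0\le(\beta-\alpha)/3$, which gives Assumption 1.

Next,

$$\|x_k^h-c_k^j\|\le\frac{r_j}2+\sum_{i\ge j}\frac{r_i}2<2r_j.$$

Every perturbation is therefore linear near $x_k^h$, and

$$\nabla J(x^h)=Mx^h-\lambda\sum_jr_ju^j=0 .$$

Finally, $\|x_k^h\|\le\sum_ir_i/2\le1$. The last claim follows from the distance bound with $j=h$. ∎

The **level** of a query $w$ to a client $k\in Z$ is the largest $j$ with $\|w-c_k^j\|<4r_j$. It is $-1$ if there is no such $j$, or if $k\notin Z$. Handing a model to a client is counted as an extra query at that point. A *contact* is a round together with one of its clients, and its level is the highest level of its queries.

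### C. Analysis of Memory-Limited Algorithms

Fix integers $n\ge S$ and $b\ge2$, and a number $0<\delta\le1/4$. Suppose that $|Z|\ge n$ and that $Z$ is $(n,2nb/\delta,\theta)$-mixing. Choose $G$ and $B$ with

$$\log G\ge3600/\delta,\qquad B=17G/(\lambda\theta).$$

Since $\theta\le\|K\|\le1/\alpha$, we have $B\ge4$. Assume that the memory satisfies

$$m\le\delta nhd\log G/200 . \tag{4}$$

Let $X_j(s,t)$ be the set of clients queried at level at least $j$ in rounds $s,\dots,t$. Let $\tau_j(s)$ be the first $t$ with $|X_j(s,t)|\ge n$. A level $j\ge1$ is **stored at $s$** if $\tau_j(s)$ exists and

$$|X_{j-1}(s,\tau_j(s))|\le2nb/\delta .$$

**Lemma 6 (Few levels are stored).** Consider a deterministic algorithm with at most $2^d$ rounds and at most $2^d$ queries. The probability that $\mathcal E$ holds and some round has at least $\delta h$ stored levels is at most $1/16$.

*Proof.* A *hint* specifies, for each $j\in\{1,\dots,h\}$, a list of at most $2n$ pairs $(i,z)$. Here $1\le i\le2^d$, and $z\in\mathbb Z^d$ has norm at most $4.5\sqrt d$. By Lemma 1(a), the number of hints is at most

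$$(1+2^d21^d)^{2nh}\le2^{12nhd}.$$

*The replay.* Fix a round $s$, a memory state and a hint. Run the algorithm from that round and state against the following simulator, which accesses labels only by opening them. Initially the simulator assigns the center $0$ to each pair $(k,0)$ with $k\in Z$. No other centers are assigned, and no level is closed.

1. Suppose the $i$-th query is at $w$ to $k\in Z$. For each unclosed level $j$ whose list contains a pair $(i,z)$, assign the center $[w]_j+r_jz/\sqrt d$ to $(k,j)$, unless it already has one.
2. Answer using (2), keeping only the perturbations whose assigned center is at distance less than $4r_j$ from $w$. Open the labels of those perturbations. Clients outside $Z$ have known losses.
3. After each round, examine $j=1,\dots,h$ in order. Close $j$ if it is unclosed, levels $1,\dots,j-1$ are closed, and at least $n$ clients have an assigned center at level $j$.

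To close $j$, let $X$ be the first $n$ of those clients. Let $X'$ consist of $X$ and all $k\in Z$ whose label $u_k^{j-1}$ is open. Then open every label of level $j-1$. Level $j$ *passes* if $|X'|\le2nb/\delta$ and, for each $k\in X$, the assigned center is within $r_j/2$ of $x_k^{j-1}$. Finally, assign the true center $c_k^j$ to every $k\in Z$. These centers depend only on open labels.

*Probability of passing.* Condition on the history just before $j$ closes. It determines $X$, $X'$, the assigned centers and $x^{j-2}$. The labels $u_\ell^{j-1}$ with $\ell\in Y=Z\setminus X'$ are unopened, so they retain their independent Gaussian laws.

Passing requires $K[X,Y]u_Y^{j-1}$ to lie in a known ball of radius $\sqrt n/(2\lambda B)$. Project onto the top $n_1=\lceil n/100\rceil$ left singular directions of $K[X,Y]$. If $|X'|\le2nb/\delta$, the projection is Gaussian in dimension $n_1d$ with covariance at least $\theta^2I/(4d)$. By Lemma 1(b), the conditional probability of passing is at most

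$$\Big(\frac{\sqrt{en/n_1}}{\lambda\theta B}\Big)^{n_1d}\le G^{-nd/100}.$$

Levels close in increasing order, and passing is determined at closing. Hence any fixed set of at least $\delta h$ levels all pass with probability at most $G^{-\delta nhd/100}$.

Take a union bound over rounds, states, hints and sets of levels. By (4), the probability that some replay passes at least $\delta h$ levels is at most

$$2^{d+m+12nhd+h}\,G^{-\delta nhd/100}\le2^{14nhd-18nhd}\le1/16 .$$

*The true run is a replay.* Suppose $\mathcal E$ holds, fix $s$, and use the true memory state at round $s$. For each $j$, list the first query of level at least $j$ to each client in rounds $s,\dots,\tau_j(s)$. If $\tau_j(s)$ does not exist, use all remaining rounds. There are fewer than $n+S\le2n$ such queries.

For each listed query $w$, record the $z$ that gives the true center. It is admissible because $\|[w]_j-c_k^j\|\le4.5r_j$.

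By induction on the queries, every assigned center is true, and every center needed for an answer has been assigned. So the replay reproduces the run. Nestedness gives $\tau_1(s)\le\tau_2(s)\le\cdots$. Thus $j$ closes after round $\tau_j(s)$, with $X'=X_{j-1}(s,\tau_j(s))$. Every level stored at $s$ therefore passes. ∎

**Lemma 7 (Recomputation).** Suppose a run consists of $h$ consecutive blocks of rounds, each containing level-$h$ contacts with at least $n$ distinct clients. If fewer than $\delta h$ levels are stored at every round, the run has at least $nb^{(1-2\delta)h}$ contacts.

*Proof.* Number the contacts $1,\dots,\Gamma$ in order of rounds. Let $\pi_j(t)$ be the largest $s$ such that the contacts in $[s,t)$ include $n$ distinct clients at level at least $j$. Set $\pi_j(t)=-\infty$ if there is none. Each $\pi_j$ is nondecreasing, and $\pi_j\le\pi_{j-1}$. Superscripts on $\pi_j$ denote iteration.

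Build a tree of positions, with root $\Gamma+1$ at height $h$. A node $t$ at height $j\ge1$ is of one of two types.

- If $\pi_{j-1}^b(t)\ge\pi_j(t)$, it *branches*, with children $\pi_{j-1}(t),\dots,\pi_{j-1}^b(t)$.
- Otherwise it has the single child $\pi_j(t)$.

Every child of $t$ lies in $[\pi_j(t),\pi_{j-1}(t)]$. Since $\pi_j\ge\pi_h$ and $\pi_h^h(\Gamma+1)\ge1$, all nodes are finite positions.

*The leaves are separated.* We claim that if $s$ is to the left of $t$ at height $j$, then $s\le\pi_j(t)$. For siblings this holds by construction. If it holds for $s$ and $t$, then their children $s'$ and $t'$ satisfy $t'\ge\pi_j(t)\ge s$, and so

$$s'\le\pi_{j-1}(s)\le\pi_{j-1}(t').$$

This proves the claim. The leaves are therefore at least $n$ apart, and all lie in $[1,\Gamma+1-n]$. There are at most $\Gamma/n$ of them.

*Every path branches often.* Take a path $t_h>\dots>t_0$ from the root to a leaf, and put $I_j=[t_{j-1},t_j)$. For both types of node, $t_{j-1}\ge\pi_{j-1}^b(t_j)$. Hence $I_j$ contains at most $nb$ distinct clients at level at least $j-1$.

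Let $e_j$ count the pairs $(i,k)$ with $i\le j$ such that the highest level of client $k$ in $I_i$ is exactly $j-1$. Each $I_i$ contributes at most $nb$ pairs in total, so $\sum_je_j\le nbh$. Thus fewer than $\delta h$ indices have $e_j>nb/\delta$.

Suppose that $t_j$ does not branch and $e_j\le nb/\delta$. Let $\tau$ be the first position such that $[t_0,\tau]$ contains $n$ clients at level at least $j$. The interval $I_j$ contains $n$ such clients, so $\tau\in I_i$ for some $i\le j$. A client at level at least $j-1$ in $[t_0,\tau]$ belongs to one of three classes.

- It has such a contact in $I_i$. There are at most $nb$ of these.
- It reaches level at least $j$ before $I_i$. There are at most $n$ of these.
- Its highest level in some $I_{i'}$ with $i'<i$ is exactly $j-1$. There are at most $e_j$ of these.

Extending $[t_0,\tau]$ to whole rounds adds at most $2S\le2n$ clients. The total is at most $(3+b+b/\delta)n\le2nb/\delta$. So $j$ is stored at the round containing $t_0$.

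By hypothesis, the path therefore has fewer than $2\delta h$ nonbranching internal nodes. A uniformly random descent from the root reaches any given leaf with probability at most $b^{-(1-2\delta)h}$. There are thus at least $b^{(1-2\delta)h}$ leaves. ∎

**Proposition 1.** In the setting of this subsection, suppose that $2^d\ge16NhTR$. Suppose also that on every instance, with probability at least $1/2$, an algorithm hands at least $n$ clients of $Z$ a model within $B^{-h}$ of their optimum. Then

$$hTS\ge nb^{(1-2\delta)h}.$$

*Proof.* Run the algorithm $h$ times in succession with the same seed, resetting its memory each time. This uses at most $hTS(R+1)\le2^d$ queries and rounds.

By (3), $\Pr(\mathcal E)\ge7/8$. So with probability at least $7/16$ over the labels and the seed, $\mathcal E$ holds and all $h$ identical runs succeed. Lemma 6, applied for each seed, excludes an event of probability at most $1/16$.

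In any remaining outcome, Lemma 5 shows that each run has level-$h$ contacts with $n$ clients. Lemma 7 then applies, and the number of contacts is at most $hTS$. ∎

### D. Threshold on Every Graph (Proof of Theorem 1)

**Part (a).** Take $c=10^{-5}$ and $n=\lfloor(\mathrm{rw}-1)/17\rfloor$. Since $1\le S\le c\cdot\mathrm{rw}$, we have $n\ge\mathrm{rw}/34\ge S$. Use the mixing set of Lemma 3 with

$$b=2,\qquad\delta=\tfrac14,\qquad G=\max\Big\{2^{14400},\frac{17}{\lambda\theta}\Big\},\qquad h=\Big\lfloor\frac{\log(1/(\varepsilon\sqrt N))}{\log B}\Big\rfloor .$$

Then $B\le G^2$, so $h\log G\ge\frac13\log(1/\varepsilon)$ for small $\varepsilon$. The right side of (4) is at least $\mathrm{rw}\cdot d\log(1/\varepsilon)/81600$, so (4) holds.

In a successful run, every client is within $\varepsilon\sqrt N\le B^{-h}$ of its optimum. Put $\gamma=1/(4\log B)$ and suppose $T<\varepsilon^{-\gamma}$. For small $\varepsilon$,

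$$16NhTR\le(NR/\varepsilon)^3\le2^d.$$

Proposition 1 gives $T\ge2^{h/2}/h$. This exceeds $\varepsilon^{-\gamma}$ for small $\varepsilon$, a contradiction.

**Part (b).** Write $\|W\|_\infty=\max_k\|w_k\|$. Suppose that $v_k-v_k'=\eta\sum_{\ell\notin U}a_{k\ell}p_\ell+e_k$ for $k\in U$. We claim that

$$\|W(U,v)-W(U,v')\|_\infty\le q\|p\|_\infty+\|e\|_\infty/\alpha . \tag{5}$$

Let $\omega$ be the left side, attained at client $k$. Subtracting the two equations (1) and using strong convexity gives

$$(\alpha+\eta D_{kk})\,\omega\le\eta D_{kk}\max\{\omega,\|p\|_\infty\}+\|e\|_\infty,$$

which implies (5).

Since $0=W(U,(\nabla F_k(0))_k)$, inequality (5) also gives

$$\|W(U,v)\|_\infty\le\big(\|v\|_\infty+\max_k\|\nabla F_k(0)\|\big)/\alpha .$$

The assumptions and the optimality condition give $\|\nabla F_k(0)\|\le\beta+2\eta D_{kk}$.

We now show by induction on the tree that $\mathrm{Solve}(U,v,\varepsilon')$ emits $W(U,v)$ to accuracy $\varepsilon'$ in this norm. Let $W^i$ collect the models emitted by the two subcalls in repetition $i$, with $W^0=0$, and let $\omega_i$ be its error. Round finely enough that, after that repetition,

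$$\|E'y-EW^i\|_\infty\le\alpha(1-q)\varepsilon'/4 .$$

The restriction of $W(U,v)$ to each child solves (1) there with right side $v+EW(U,v)$. So (5) and the induction hypothesis give

$$\omega_{i+1}\le q\,\omega_i+(1-q)\varepsilon'/2,\qquad\text{hence}\qquad\omega_i\le q^i\omega_0+\varepsilon'/2 .$$

Going down the fixed tree, these bounds show that all stored vectors have norm $O(1)$ and that all rounding tolerances can be taken to be $\Omega(\varepsilon)$. The constants do not depend on $d$, $\varepsilon$ or the losses. Thus $O(\log(1/\varepsilon))$ repetitions suffice in each call, as do $O(\log(1/\varepsilon))$ gradient steps at each leaf. This gives the bound on $T$.

An active internal call holds $4\operatorname{rank}A[U_1,U_2]$ vectors, and a leaf holds one. By Lemma 1(a), the total is at most $(4\nu+1)d(\log(1/\varepsilon)+O(1))$ bits. For small $\varepsilon$ this is at most $4\nu+2$ models.

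Finally, take a tree attaining $\mathrm{rw}$. Given any $U$ with $|U|\ge2$, descend from its root into the child containing more of $U$, until reaching a set $X$ with $|X\cap U|\le2|U|/3$. Both $U\cap X$ and $U\setminus X$ have size at most $2|U|/3$, and

$$\operatorname{rank}A[U\cap X,U\setminus X]\le f(X)\le\mathrm{rw}.$$

Splitting recursively in this way gives depth at most $\log_{3/2}N\le2\log N$ and load at most $2\,\mathrm{rw}\log N$. ∎

### E. Optimal Rate on Expanders (Proof of Theorem 2)

**Part (a).** Use Lemma 4 with

$$\delta=\xi/8,\qquad b=\lfloor\delta\Delta/200\rfloor,\qquad G=2^{3600/\delta},\qquad h=\Big\lfloor\frac{\log(1/(2\varepsilon))}{\log B}\Big\rfloor .$$

Then $2nb/\delta\le n\Delta/100$, so the required mixing property holds. Also $B=C_1\sqrt\Delta$, where $C_1$ does not depend on $\Delta$ or $N$. Hence $\log b/\log B\to2$ as $\Delta\to\infty$. For large $\Delta$ we have $b\ge2$ and

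$$(1-2\delta)\log b/\log B>2-\xi . \tag{6}$$

Since $n\ge N/(2\Delta)$, a constant $c$ independent of $N$ ensures $S\le n$ and (4) for small $\varepsilon$. In a successful run, at least $3N/4\ge n$ clients are within $2\varepsilon\le B^{-h}$ of their optima.

We may assume $TS\le N\varepsilon^{-2}$. Then $16NhTR\le(NR/\varepsilon)^3\le2^d$ as soon as $16h\le1/\varepsilon$. Proposition 1 and (6) give

$$TS\ge nb^{(1-2\delta)h}/h\ge N\varepsilon^{-2+\xi}$$

for all $\varepsilon$ below a threshold independent of $N$.

**Part (b).** Write $|W|=\|W\|/\sqrt N$, and assume $\zeta\le1/2$. Each $\Phi_k$ is Lipschitz with constant $q=\eta/(\alpha+\eta)$, and $W^*=\Phi(AW^*)$.

For $\mu\in\mathbb R^d$, the map $W\mapsto\Phi(\mathbf 1\otimes\mu+A_0W)$ contracts by the factor $\zeta$. Call its fixed point $W(\mu)$. Then $W^*=W(\mu^*)$, where $\mu^*$ is the mean of $W^*$.

Decompose $V=W(\mu)-W^*$ into its mean $\bar v$ and its centered part $V_\perp$. By orthogonality,

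$$|V|^2=\|\bar v\|^2+|V_\perp|^2\le q^2\big(\|\mu-\mu^*\|^2+\zeta^2|V_\perp|^2\big).$$

Therefore

$$\|\bar v\|\le q\|\mu-\mu^*\|,\qquad|V|\le2\|\mu-\mu^*\| . \tag{7}$$

Set $\varepsilon'=(1-q)\varepsilon/30$ and $H=\lceil\log(1/\varepsilon')/\log(1/\zeta)\rceil$. Round deterministically, so that recomputation always returns the same value. Use enough precision that each mean has error at most $\varepsilon'$ and each $w_k^{i+1}$ is within $\varepsilon'$ of $\Phi_k(\mu+(A_0W^i)_k)$.

If $\|\mu-\mu^*\|\le1$, then $|W(\mu)|\le3$ and

$$|W^i-W(\mu)|\le3\zeta^i+2\varepsilon'.$$

In particular, $|W^H-W(\mu)|\le5\varepsilon'$. By (7), the next value $\mu^+$ satisfies

$$\|\mu^+-\mu^*\|\le q\|\mu-\mu^*\|+6\varepsilon' .$$

So the distance stays at most 1, and it falls below $\varepsilon/4$ after $O(\log(1/\varepsilon))$ repetitions. The output then has error at most $\varepsilon/2+5\varepsilon'\le\varepsilon$.

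The means have norm $O(1)$, and $\|\Phi_k(0)\|\le2$. Hence $\|W^{i+1}\|_\infty\le q\|W^i\|_\infty+O(1)$, so every model has norm $O(1)$, independently of $N$. Each evaluation of $\Phi_k$ therefore takes $O(\log(1/\varepsilon))$ gradient steps. The total number of rounds is

$$O\big(N\Delta^H\log^2(1/\varepsilon)\big).$$

Since $\log\Delta/\log(1/\zeta)\to2$, this is at most $N\varepsilon^{-2-\xi}$ for large $\Delta$ and small $\varepsilon$. The means and the recursion stack comprise $O(H)$ vectors, each stored in $O(d\log(N/\varepsilon))$ bits.

**Part (c).** The function $J$ is $\alpha$-strongly convex and $(\beta+2\eta)$-smooth. Gradient descent with step size $1/(\beta+2\eta)$ contracts $|W-W^*|$ by a constant factor per step, and each step takes $N$ contacts. Round each iterate to a sufficiently small constant multiple of $\varepsilon$ in the norm $|\cdot|$. By Lemma 1(a) in dimension $dN$, the current and next iterates occupy $O(Nd\log(1/\varepsilon))$ bits. After $O(\log(1/\varepsilon))$ steps, a further $N$ contacts deliver the models. ∎
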